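# Minimax Tracking of Adaptively Switching Experts by Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative entropy projection and weight-sharing have the same regret bounds for tracking experts, but only sharing has a known Bayesian interpretation (Robinson and Herbster [17]). We ask against which adversary projection is the right update. The answer is an adversary that draws each outcome from one of $n$ known experts and chooses its switches after seeing the past outcomes. For two experts, the unique minimax predictor under log loss is exactly a projection algorithm, at every horizon. For any fixed set of experts, the minimax regret with $k$ expected switches in $T$ trials is $k\ln(e\rho T/k)+o(k)$ as $k,T/k\to\infty$, where $\rho<n-1$ is the Perron root of an explicit matrix. A linear-time projection algorithm attains this value. Every Bayesian mixture over expert sequences, including Fixed-Share, is worse by $\Omega(k)$.

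## 1 Introduction

In prediction with expert advice, Learner predicts a sequence of outcomes generated by Nature, with the help of $n$ experts. If the best expert changes over time, Learner must keep every expert's weight from becoming too small. There are two classical ways to do this. *Weight-sharing* gives each expert a little weight on every trial [7]. *Projection* intervenes only when a weight falls below a floor [8].

Robinson and Herbster [17] developed projection with non-uniform floors that vary over time, which they call projection onto dynamic sets (PoDS). They proved one regret bound for both kinds of update, showed that a projection step moves less weight than a sharing step, and asked whether projection has a Bayesian interpretation. Their results present projection as a cheaper way to obtain the guarantee of sharing. We ask whether there is a natural game, with no charge for moving weight, in which projection is optimal and sharing is not.

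There is such a game. Each outcome is drawn from the currently active expert, and Nature may let the outcomes so far determine when it switches. This models changes that the data themselves provoke, as when a run of losses triggers a change of policy.

**Contributions.** For two experts we prove that the minimax predictor is unique and is exactly PoDS, with floors fixed in advance. It is also the Bayes predictor for Nature's least favourable strategy, which gives an answer to the question of [17]. For any fixed set of experts we determine the minimax regret up to $o(1)$ per switch, with and without memory. Without memory it is attained by PoDS in $O(n)$ time per trial. To our knowledge, earlier results leave an undetermined constant per switch even when switches ignore the data. Finally we show that no prior over expert sequences attains this value, and that neither does the algorithm Share-$\theta$ as tuned in [17].

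Section 2 describes the game and earlier work. Section 3 gives the results on projection, Section 4 gives the lower bound for sharing, and Section 5 discusses their scope. Proofs are deferred to the appendices.

### 1.1 Preliminaries

We write $\Delta_n$ for the probability simplex, $H$ for entropy and $D(\cdot,\cdot)$ for relative entropy, both in nats. Let $x_+=\max\{x,0\}$ and $d(u,w)=\frac12\|u-w\|_1$.

The experts are $n\ge2$ distinct distributions $P_1,\dots,P_n$ with full support on a finite set $\mathcal Y$. For a string $u$ over $\mathcal Y$, $P_i(u)$ is its probability under independent draws from $P_i$. Constants in asymptotic notation depend only on the experts.

## 2 Background

On trial $t=1,\dots,T$, Learner chooses a distribution $q_t$ on $\mathcal Y$, observes $y_t$, and loses $-\ln q_t(y_t)$. We identify a predictor with the law $Q(y_{1:T})=\prod_tq_t(y_t)$. Its regret against the expert sequence $i_{1:T}$ is
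$$\mathcal R(Q)=\sum_{t=1}^T\ln\frac{P_{i_t}(y_t)}{q_t(y_t)}.$$
Let $K=|\{t<T:i_t\ne i_{t+1}\}|$ be the number of switches.

A *weighting algorithm* chooses $w^t\in\Delta_n$ as a function of $y_{1:t-1}$. Its prediction and its loss update are
$$q_t=\sum_iw_i^tP_i,\qquad \dot w_i^t=\frac{w_i^tP_i(y_t)}{q_t(y_t)}.\tag{1}$$
We call $d_t=d(w^{t+1},\dot w^t)$ its *turnover* on trial $t$.

**Sharing.** Share-$\theta$ [17] starts from uniform $w^1$ and $v^1$, and sets
$$w^{t+1}=(1-\alpha')\dot w^t+\alpha'v^t,\qquad v^{t+1}=(1-\theta)v^t+\theta\dot w^t.\tag{2}$$
The case $\theta=0$ is Fixed-Share.

**Projection.** PoDS projects $\dot w^t$ in relative entropy onto $\{w\in\Delta_n:w_i\ge\beta_i^t\text{ for all }i\}$. By [17, Theorem 1], the projection can be computed in $O(n)$ time and has the form
$$w_i^{t+1}=\max\{\beta_i^t,\ \lambda_t\dot w_i^t\}.\tag{3}$$
Summing over $i$ gives $1-\|\beta^t\|_1\le\lambda_t\le1$. We allow $\|\beta^t\|_1$ to vary with $t$. For $n=2$ the update clips $\dot w_1^t$ to $[\beta_1^t,1-\beta_2^t]$, and we use this description also when a floor or a weight is zero.

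**Adaptive switching.** A *strategy* $\mu$ of Nature specifies the distribution of $i_t$ given $(i_{1:t-1},y_{1:t-1})$. The outcome $y_t$ is then a fresh draw from $P_{i_t}$. Learner sees only the outcomes. The minimax regret is
$$V(T,k)=\min_Q\ \max_{\mu:\ \mathbb E_\mu K\le k}\ \mathbb E_\mu\mathcal R(Q).\tag{4}$$

A strategy is *oblivious* if it ignores the outcomes, so that it is a prior over expert sequences. The *Bayes predictor* of $\mu$ is the law $Q_\mu$ of the outcomes. Writing $I(\mu)=\mathbb E_\mu\mathcal R(Q_\mu)$, we have for every $Q$
$$\mathbb E_\mu\mathcal R(Q)=I(\mu)+D(Q_\mu,Q).\tag{5}$$

The bound for Fixed-Share [7] is linear in $K$, and gives
$$V(T,k)\le k\ln\frac{e(n-1)T}{k}+\ln n\qquad(0<k<T-1).\tag{6}$$
Suppose that Nature is confined to an unknown pool of $m$ experts. Mixing over pools replaces $n-1$ by $m-1$, at a cost independent of $k$ and $T$. This corresponds to Freund's ideal bound for tracking with memory [2, 17].

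### 2.1 Related work

Sharing and projection were introduced in [7] and [8], and were given a common analysis in [3]. Tracking with memory is studied in [2, 9, 17], and Bayesian mixtures over expert sequences in [10]. When the experts' predictions are also adversarial, Fixed-Share is Pareto optimal for worst-case adaptive regret [1]. This is consistent with our lower bound, in which the experts are fixed.

For sources that switch obliviously, Merhav [12] established the leading cost of $\ln T$ for locating each of a fixed number of switches. Peres and Quas [15] estimated the entropy rate of a hidden Markov chain with rare transitions. In our terms, they showed that its Bayes regret falls below the entropy of the hidden chain by $\Theta(1)$ per switch, without identifying the constant.

The closest ideas come from change detection. Near a floor, projection behaves like Page's CUSUM statistic, while sharing behaves like the Shiryaev–Roberts statistic. CUSUM is optimal for Lorden's detection criterion [11, 13]. Ritov [16] proved this using a change time that depends on the observations; see also [14]. We take that idea from him. Those results concern stopping after one change, whereas we treat cumulative log loss, repeated switches and any number of experts. Our random walk constants are of the kind familiar in sequential analysis [19].

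We also use three standard arguments: the redundancy–capacity theorem [6], dynamic programming over posteriors as in feedback capacity [18, 20], and the no-trade interval of investment with transaction costs [4].

## 3 Projection against adaptive switching

We begin by relating Learner's turnover to Nature's switches.

**Proposition 1.** *Every weighting algorithm is the Bayes predictor of a strategy $\mu$ satisfying*
$$\Pr(i_t=i\mid y_{1:t-1})=w_i^t,\qquad \mathbb E_\mu K=\mathbb E_\mu\sum_{t<T}d_t.$$
*No strategy with these posteriors has smaller $\mathbb EK$.*

For PoDS this strategy is simple. After trial $t$ it leaves the active expert with probability at most $1-\lambda_t$. It then moves to $j$ with probability proportional to $(\beta_j^t-\dot w_j^t)_+$. Thus Nature switches only to experts that the data have just pushed below their floors.

Proposition 1 applies to every weighting algorithm. What distinguishes projection is that a strategy of this form is least favourable.

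**Theorem 2.** *For every $T\ge1$ and $k>0$,*
$$V(T,k)=\max\{I(\mu):\mathbb E_\mu K\le k\}.$$
*The minimax predictor is unique, and is the Bayes predictor of every maximizing strategy. It is a weighting algorithm whose update has the form*
$$w^{t+1}\in\operatorname*{arg\,max}_{w\in\Delta_n}\{G_{t+1}(w)-\xi\,d(w,\dot w^t)\},$$
*where $\xi\ge0$ and the functions $G_t$ are concave. For $n=2$ it is PoDS, with an initial weight vector and floors $\beta^1,\dots,\beta^{T-1}$ that do not depend on the outcomes.*

The transaction cost considered in [17] thus appears even though Learner is not charged for it. Its price $\xi$ is the Lagrange multiplier of Nature's budget.

### 3.1 The price of a switch

Fix $i\ne j$, and let $S_s=\sum_{t\le s}\ln\big(P_j(y_t)/P_i(y_t)\big)$ with $S_0=0$. Write $\mathbb E_i$ and $\Pr_i$ when the outcomes are independent draws from $P_i$. Define
$$M=\max_{s\ge1}S_s,\qquad \kappa_{ij}=\mathbb E_i(1-e^M)_+,\qquad g_{ij}=-\mathbb E_j\min_{s\ge0}S_s,\qquad A_{ij}=\kappa_{ij}e^{-g_{ij}},\tag{7}$$
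and put $A_{ii}=0$. The off-diagonal entries of $A$ lie in $(0,1)$ by Lemma 6. Hence its Perron root $\rho$ satisfies $0<\rho<n-1$. Let $r$ be the positive vector with $Ar=\rho r$ and $\min_ir_i=1$.

Here is the intuition behind (7). Suppose that $i$ is active and holds nearly all the weight, and that $j$ has floor $b$. Just before projection, the weight of $j$ is distributed roughly as $be^M$, so the floor costs $b\kappa_{ij}$ per trial. Nature does best to switch to $j$ when $j$ is at its floor. Learner then pays $\ln(1/b)-g_{ij}$, because the floor absorbs any initial bad luck of the new expert. Minimizing $k(\ln(1/b)-g_{ij})+Tb\kappa_{ij}$ over $b$ gives $k\ln(eA_{ij}T/k)$. The vector $r$ balances these costs over all pairs.

### 3.2 Optimal floors for PoDS

Let $\alpha>0$ be small and put $\delta=\alpha^{1/4}$. Expert $i$ *leads* after trial $t$ if $\dot w_i^t\ge1-\delta$. We use the index $0$ when no expert leads. With $r_0=1$ and $g_{0j}=g_{jj}=0$, define
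$$b_{hj}=\frac{\alpha\,r_j}{\rho\,r_h}\,e^{-g_{hj}}\qquad(0\le h\le n,\ 1\le j\le n).\tag{8}$$

> **Algorithm 1.** Set $w^1=(1/n,\dots,1/n)$. On each trial $t$:
>
> 1. Predict, observe $y_t$, and compute $\dot w^t$ by (1).
> 2. Let $h_t$ be the leading expert, or $0$ if there is none.
> 3. Compute $w^{t+1}$ by the projection (3), with floors $\beta_j^t=b_{h_tj}$.

Once the table (8) is available, each weight update takes $O(n)$ time.

**Theorem 3.** *There is $\varepsilon>0$, depending only on the experts, such that for $k\ge1$ and $k/T$ sufficiently small,*
$$V(T,k)=k\ln\frac{e\rho T}{k}+O\big(k(k/T)^\varepsilon+1\big).\tag{9}$$
*Algorithm 1 with $\alpha=k/T$ achieves the upper bound. The lower bound is forced by the strategy for which Algorithm 1, with a slightly smaller $\alpha$, is the Bayes predictor.*

This improves (6) by $\ln((n-1)/\rho)$ per switch, and no further constant improvement is possible.

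For $n=2$, Algorithm 1 is projection onto the fixed set with floors $(b_{21},b_{12})$, since no other entry of (8) ever binds. For example, take coins with biases $p>\frac12$ and $1-p$. The gambler's ruin formula gives
$$\rho=\frac{(2p-1)^2}{p}\left(\frac{1-p}{p}\right)^{(1-p)/(2p-1)}.$$
The two floors are equal, so the original algorithm of [8], suitably tuned, attains (9). At $p=3/4$ we have $\rho=3^{-3/2}$, a saving over (6) of about $1.65$ nats per switch.

**Switching with memory.** For $2\le m\le n$, let $V_m(T,k)$ be the value of (4) when each strategy is confined to some pool of $m$ experts, unknown to Learner. Let $\rho_m<m-1$ be the largest Perron root of an $m\times m$ principal submatrix of $A$.

**Corollary 4.** *Equation (9) holds for $V_m(T,k)$ with $\rho_m$ in place of $\rho$.*

## 4 Weight-sharing is not minimax

One might expect a well-chosen prior over expert sequences to attain (9) as well. The next theorem rules this out, even for priors that are not Markov and that depend on the experts, on $k$ and on $T$.

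**Theorem 5.** *There is $c>0$, depending only on the experts, for which the following holds whenever $k$ and $T/k$ are sufficiently large. A single strategy with $\mathbb EK\le k$ forces expected regret at least $V(T,k)+ck$ on*

1. *the Bayes predictor of every prior over expert sequences, and*
2. *Share-$\theta$ with any parameters satisfying $\alpha'\theta\le(k/T)^{3/2}$.*

*Moreover, if Nature is restricted to oblivious strategies, the value of (4) is at most $V(T,k)-ck$.*

The tuning in [17, Theorem 3] has $\alpha'\theta=O((k/T)^2)$, so it is covered for every pool size.

The proof compares how the two methods treat the position of a switch. On the strings that matter, projection assigns probability proportional to the *maximum* likelihood over positions. A mixture uses a *sum*. We exhibit a linear inequality that holds for every mixture and fails for the maximum.

## 5 Discussion

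When switches can react to the data, projection is minimax: exactly for two experts, and up to $o(1)$ per switch in general. Its Bayesian interpretation and its low turnover have a common explanation, since turnover is the number of switches Nature needs in order to make the weights true posteriors.

Our results assume fixed, memoryless experts, outcomes drawn from the active expert, and a budget on the expected number of switches. They do not improve the worst-case bounds for adversarial experts. For $n\ge3$ we do not claim that the exact minimax update is a projection of the form (3). Theorem 5 does not cover every mixing scheme of [2].

Corollary 4 uses a mixture over all pools. We leave open whether floors learned online can attain $\rho_m$ in $O(n)$ time per trial.

## A Proof of Proposition 1

Draw $i_1$ from $w^1$. After trial $t$, leave the active expert $i$ with probability $(1-w_i^{t+1}/\dot w_i^t)_+$. On leaving, move to $j$ with probability $(w_j^{t+1}-\dot w_j^t)_+/d_t$.

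Suppose that $i_t$ has law $w^t$ given $y_{1:t-1}$. Then $y_t$ has conditional law $q_t$, and $i_t$ has law $\dot w^t$ given $y_{1:t}$. The move removes mass $(\dot w_i^t-w_i^{t+1})_+$ from each $i$ and adds mass $(w_j^{t+1}-\dot w_j^t)_+$ to each $j$. So, given $y_{1:t}$, the law of $i_{t+1}$ is $w^{t+1}$ and a switch has probability $d_t$. Induction proves the first statement.

For the second, any two random variables with laws $\dot w^t$ and $w^{t+1}$ differ with probability at least $d_t$. ∎

## B Proof of Theorem 2

**The saddle point.** Identify a strategy with the joint law of $(i_{1:T},y_{1:T})$. These laws are characterized by the linear equations
$$\mu(i_{1:t},y_{1:t})=\mu(i_{1:t},y_{1:t-1})P_{i_t}(y_t),$$
so they form a compact convex set. The function
$$I(\mu)=H(Q_\mu)-\mathbb E_\mu\sum_tH(P_{i_t})$$
is continuous and concave on this set. Let $\mu^*$ maximize it subject to $\mathbb EK\le k$, and put $Q^*=Q_{\mu^*}$.

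Take any feasible $\mu$ and let $\mu_s=(1-s)\mu^*+s\mu$. Since $Q^*$ has full support, $D(Q_{\mu_s},Q^*)/s\to0$ as $s\to0$. By (5),
$$I(\mu^*)\ge I(\mu_s)=(1-s)I(\mu^*)+s\,\mathbb E_\mu\mathcal R(Q^*)-D(Q_{\mu_s},Q^*).$$
Letting $s\to0$ gives $\mathbb E_\mu\mathcal R(Q^*)\le I(\mu^*)$. By (5) again, every $Q\ne Q^*$ has regret greater than $I(\mu^*)$ against $\mu^*$. Thus $V=I(\mu^*)$, and $Q^*$ is the unique minimax predictor.

**The update.** A strategy that never switches satisfies the budget strictly. By Lagrange duality there is therefore $\xi\ge0$ such that $\mu^*$ maximizes $I(\mu)-\xi\,\mathbb E_\mu K$ over all strategies. Entropy is strictly concave, so every maximizer has Bayes predictor $Q^*$.

The posteriors of any strategy form a weighting algorithm, and $I(\mu)=\mathbb E\sum_tJ(w^t)$, where
$$J(w)=H\Big(\sum_iw_iP_i\Big)-\sum_iw_iH(P_i).$$
By Proposition 1, it follows that $Q^*$ is produced by any weighting algorithm that maximizes
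$$\mathbb E\Big[\sum_{t\le T}J(w^t)-\xi\sum_{t<T}d_t\Big],$$
where each $y_t$ is drawn from the algorithm's own prediction.

This is a finite-horizon control problem. Let $q_w$ and $\dot w(y)$ denote the prediction and loss update (1) at $w$. The dynamic program is $G_T=J$ and
$$\bar G_t(u)=\max_w\{G_t(w)-\xi d(w,u)\},\qquad G_{t-1}(w)=J(w)+\sum_yq_w(y)\,\bar G_t(\dot w(y)).$$
All these functions are continuous and concave, by induction. Indeed, $\bar G_t$ is a partial maximum of a jointly concave function. Each summand in $G_{t-1}$ is the perspective of $\bar G_t$ composed with a linear map. Choosing $w^1$ to maximize $G_1$, and $w^{t+1}$ as in the theorem, is optimal.

**Two experts.** Write $w=(p,1-p)$. Let $p_-$ maximize $G_{t+1}(p)-\xi p$, and let $p_+$ maximize $G_{t+1}(p)+\xi p$. If $\xi>0$, adding the two optimality inequalities gives $p_-\le p_+$. If $\xi=0$, choose them equal.

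Consider $G_{t+1}(p)-\xi|p-u|$. By concavity, its maximum over $p\ge u$ is attained at $\max\{u,p_-\}$, and its maximum over $p\le u$ is attained at $\min\{u,p_+\}$. At least one of these points is $u$. Hence clipping $u$ to $[p_-,p_+]$ is optimal, and this is PoDS with $\beta^t=(p_-,1-p_+)$. ∎

## C Proofs of Theorem 3 and Corollary 4

We first prove three lemmas. We then obtain the upper bound one segment at a time, and the lower bound by adding up the entropy that the projections create.

Throughout, $\alpha$ is sufficiently small and $\Lambda=\ln(1/\alpha)$. The constant $\varepsilon>0$ may be decreased finitely many times. Let $B=\max_{i,j,y}\ln(P_j(y)/P_i(y))$. Choose $\eta>0$ such that $\sum_y\sqrt{P_i(y)P_j(y)}\le e^{-\eta}$ for all $i\ne j$. Then
$$\mathbb E_ie^{S_s/2}=\mathbb E_je^{-S_s/2}\le e^{-\eta s}.\tag{10}$$
In particular, $g_{ij}$ is finite. Put $N=\lceil2\Lambda/\eta\rceil$, so that $e^{-\eta N}\le\alpha^2$.

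Let $\bar b$ be the largest floor in (8). All floors are $\Theta(\alpha)$. Consequently all coordinates of $w^t$ and $\dot w^t$ are $\Omega(\alpha)$, while $d_t$ and $1-\lambda_t$ are $O(\alpha)$. From $Ar=\rho r$ we get
$$\sum_{j\ne i}b_{ij}\kappa_{ij}=\alpha\qquad(1\le i\le n).\tag{11}$$

We use the standard fact that a random walk with positive drift has positive probability of being strictly positive at all times $s\ge1$ [5, Chapter XII].

**Lemma 6.** *For $i\ne j$ we have $0<\kappa_{ij}<1$ and $\mathbb E_i[(-M)_+e^M]=\kappa_{ij}g_{ij}$.*

*Proof.* Let $\tau=\min\{s\ge1:S_s\le0\}$ and $p=\Pr_i(S_s\le0\text{ for all }s)>0$.

Decompose the event $\{M<0\}$ according to the first time $s\ge1$ at which the maximum is attained. The condition on the increments after $s$ is independent of the first $s$ increments, and has probability $p$. Reversing the order of the first $s$ increments turns the condition on them into $\{\tau=s,\ S_s<0\}$. Hence
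$$\mathbb E_if(M)=p\,\mathbb E_if(S_\tau)$$
for every bounded $f$ that vanishes on $[0,\infty)$.

Changing measure at $\tau$ now gives
$$\kappa_{ij}=p\Pr\nolimits_j(\tau=\infty)>0,\qquad \mathbb E_i[(-M)_+e^M]=p\,\mathbb E_j[-S_\tau;\,\tau<\infty].$$
By the strong Markov property,
$$g_{ij}=\mathbb E_j[-S_\tau;\,\tau<\infty]+\Pr\nolimits_j(\tau<\infty)\,g_{ij}.$$
These equations give the identity. The bound $\kappa_{ij}<1$ is immediate from (7). ∎

Call a string *$i$-typical* if every contiguous substring $u$ satisfies
$$P_j(u)/P_i(u)\le\delta^{-1}e^{-\eta|u|}\qquad\text{for all }j\ne i.$$
Under $P_i$, (10) and Markov's inequality show that a given $u$ and $j$ violate this with probability at most $\sqrt\delta\,e^{-\eta|u|/2}$. So a sample of length $O(N)$ is $i$-typical except with probability $O(N\sqrt\delta)$.

**Lemma 7.** *Run Algorithm 1, and suppose that $y_{t_0:t_1}$ is $i$-typical. Let $U^t=\max_{j\ne i}w_j^t/w_i^t$.*

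*(a) For $t_0\le t\le t_1+1$,*
$$U^t\le\bar U^t:=\delta^{-1}\max\{U^{t_0}e^{-\eta(t-t_0)},\,2\bar b\}.$$

*(b) For $t_0+N\le t\le t_1$, expert $i$ leads after trial $t$. All other coordinates of $w^t$, $\dot w^t$ and $w^{t+1}$ are $O(\alpha/\delta)$.*

*(c) If $t_1\ge t_0+2N$ and $j\ne i$, then $\dot w_j^{t_1}=(1+O(\delta))\,b_{ij}e^{M_j}$. Here $M_j$ is the maximum of $\ln(P_j(u)/P_i(u))$ over the suffixes $u$ of $y_{t_0:t_1}$ with $1\le|u|\le N$.*

*Proof.* Put $z_j^t=w_j^t/w_i^t$. By (3),
$$z_j^{t+1}\le\max\Big\{z_j^t\frac{P_j(y_t)}{P_i(y_t)},\ \frac{\beta_j^t}{w_i^{t+1}}\Big\},\tag{12}$$
with equality when $i$ leads after trial $t$. Unroll this inequality, using typicality and $1/w_i^s\le2\max\{1,nU^s\}$. We obtain
$$U^t\le\max\Big\{\bar U^t,\ \frac{2n\bar b}{\delta}\max_{t_0\le s\le t}e^{-\eta(t-s)}U^s\Big\}.$$
Let $\Gamma$ be the maximum of $U^t/\bar U^t$ over the range in (a). We have $e^{-\eta(t-s)}\bar U^s\le\bar U^t$ and $2n\bar b/\delta\le\frac12$. Therefore $\Gamma\le\max\{1,\Gamma/2\}$, which proves (a).

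Since $U^{t_0}=O(1/\alpha)$, part (a) gives $U^t=O(\alpha/\delta)=o(\delta)$ for $t\ge t_0+N$. A loss update changes ratios by a factor of at most $e^B$. This proves (b).

For (c), unroll (12) from trial $t_1-N$. By (b) it holds with equality, with $\beta_j^t=b_{ij}$ and $w_i^{t+1}=1-O(\delta)$. The floor terms contribute $(1+O(\delta))b_{ij}e^{M_j}=\Omega(\alpha)$ to the resulting maximum for $\dot w_j^{t_1}/\dot w_i^{t_1}$. The initial term is at most $O(\alpha/\delta)\,\delta^{-1}\alpha^2=o(\alpha)$, so it does not attain the maximum. ∎

Define the bounded potential $\Phi(w)=\sum_jw_j\ln(r_j/w_j)$.

**Lemma 8.** *Under any strategy, Algorithm 1 satisfies the following three equations, each up to an error of $O(\alpha^\varepsilon(\alpha T+\mathbb EK+1))$:*
$$\mathbb E\sum_{t\le T}d_t=\alpha T,\qquad \mathbb E\sum_{t\le T}\ln\frac1{\lambda_t}=\alpha T,\qquad \mathbb E\sum_{t\le T}\big[\Phi(w^{t+1})-\Phi(\dot w^t)\big]=\alpha T\ln\frac{e\rho}{\alpha}.$$

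*Proof.* Every summand is $O(\alpha\Lambda)$. For the third sum, this holds because $d_t=O(\alpha)$ and the partial derivatives of $\Phi$ are $O(\Lambda)$ when all weights are $\Omega(\alpha)$.

Suppose that $y_{t-2N:t}$ is $i$-typical, so that $i$ leads after trial $t$. For $j\ne i$ put $x_j=\dot w_j^t/b_{ij}$. The projection raises exactly those coordinates with $x_j<1$, and it raises them to their floors. Thus
$$d_t=\sum_{j\ne i}b_{ij}(1-x_j)_+.\tag{13}$$
The leader loses $(1-\lambda_t)\dot w_i^t$, and the other experts together lose at most $(1-\lambda_t)\delta$. So the leader's loss and $\ln(1/\lambda_t)$ both equal $d_t+O(\alpha\delta)$.

Write $\Phi(w)+1=\sum_j\phi_j(w_j)$, where $\phi_j(x)=x\ln(er_j/x)$. The leader's term changes by $-d_t\ln r_i+O(\alpha\delta)$. The other decreasing coordinates contribute $O(\alpha\delta\Lambda)$. A raised coordinate contributes
$$b_{ij}\Big[(1-x_j)\ln\frac{er_j}{b_{ij}}+x_j\ln x_j\Big].$$
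Combining these with (8) and (13),
$$\Phi(w^{t+1})-\Phi(\dot w^t)=\sum_{j\ne i}b_{ij}\Big[(1-x_j)_+\Big(\ln\frac{e\rho}{\alpha}+g_{ij}\Big)-x_j(-\ln x_j)_+\Big]+O(\alpha\delta\Lambda).\tag{14}$$
By Lemma 7(c), replacing $x_j$ by $e^{M_j}$ in (13) and (14) costs $O(\alpha\delta\Lambda)$.

For an independent sample from $P_i$, the variable $M_j$ has the law of $\max_{1\le s\le N}S_s$. By (10), this maximum differs from $M$ with probability at most $\sum_{s>N}\Pr_i(S_s>-B)=O(\alpha^2)$. By (11) and Lemma 6, the sums in (13) and (14), evaluated at $x_j=e^{M_j}$, therefore have means $\alpha$ and $\alpha\ln(e\rho/\alpha)$, up to $O(\alpha^3\Lambda)$.

Now fix $t>2N$, and condition on the history up to the choice of $i_{t-2N}=i$. Draw an independent sample of length $2N+1$ from $P_i$, and use it as the outcomes until Nature next switches. The preceding estimates apply unless this sample is atypical or a switch occurs within the window. Summed over $t$, these exceptions have probability $O(TN\sqrt\delta+N\,\mathbb EK)$. Each exception costs $O(\alpha\Lambda)$, as does each of the first $2N$ trials. Since $N=O(\Lambda)$, the total error is as stated. ∎

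**Proof of the upper bound in Theorem 3.** Consider a maximal segment $[t_0,t_1]$ on which expert $j$ is active. Put $L=\sum_{t=t_0}^{t_1}\ln(1/\lambda_t)$. The regret on trial $t$ is $\ln(\dot w_j^t/w_j^t)$, and $w_j^{t+1}\ge\lambda_t\dot w_j^t$. So for any $u\in[t_0,t_1]$, the regret on $[u,t_1]$ is at most
$$\ln\dot w_j^{t_1}-\ln w_j^u+L.\tag{15}$$
In particular, the first segment costs at most $\ln n+L$.

For a later segment, let $h=h_{t_0-1}$ and $h'=h_{t_1}$. We have $\dot w_j^{t_1}\le r_j/r_{h'}$. Indeed, the right side is at least $1$ if $h'\in\{0,j\}$, and otherwise $\dot w_j^{t_1}\le\delta$. Hence, whenever $w_j^u\ge b_{hj}$, the quantity (15) is at most
$$\ln\frac\rho\alpha+\ln\frac{r_h}{r_{h'}}+g_{hj}+L.\tag{16}$$

Let $N_0=\lfloor\Lambda/(8B)\rfloor$. If $h\in\{0,j\}$, put $X=0$. Otherwise, extend the segment's outcomes by independent draws from $P_j$. Let $S_s$ be the log-likelihood ratio of $P_j$ to $P_h$ on the first $s$ outcomes of this extended sequence, and put
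$$X=g_{hj}+\min_{0\le s\le N_0}S_s.$$
We claim that the regret on the segment is at most
$$\ln\frac\rho\alpha+\ln\frac{r_h}{r_{h'}}+X+L+O(\alpha^\varepsilon).\tag{17}$$

*Case 1: $h\in\{0,j\}$.* This is (16) with $u=t_0$.

*Case 2: $h\notin\{0,j\}$ and $t_1<t_0+N_0$.* The regret is at most $BN_0\le\Lambda/8$, while (17) is at least $7\Lambda/8-O(1)$.

*Case 3: $h\notin\{0,j\}$ and $t_1\ge t_0+N_0$.* A loss update multiplies the total weight outside $h$ by at most $e^B$, and a projection adds $O(\alpha)$ to it. Through trial $t_0+N_0$ this weight is therefore $O(\delta e^{BN_0})=O(\alpha^{1/8})$. No other expert leads during that time. Since $b_{0j}\ge b_{hj}$, we get $w_j^{t_0+s}\ge b_{hj}$ for $0\le s\le N_0$.

Also $q_t\ge w_h^tP_h$, so the first $s$ trials cost at most $S_s+O(N_0\alpha^{1/8})$. Apply (16) with $u=t_0+s$ and minimize over $s$. This proves (17).

Whether a trial belongs to the segment is decided before its outcome is drawn. Hence, given the history up to the choice of $i_{t_0}$, the extended sequence consists of independent draws from $P_j$. By (10) and the inequality $x_+\le e^{x/2}$, the conditional mean of $X$ is at most
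$$\sum_{s>N_0}\mathbb E_j(-S_s)_+=O(e^{-\eta N_0})=O(\alpha^\varepsilon).$$

Now sum over segments. The terms $\ln(r_h/r_{h'})$ telescope, and Lemma 8 bounds the sum of the terms $L$. We obtain
$$\mathbb E\mathcal R\le\mathbb EK\,\ln\frac\rho\alpha+\alpha T+O\big(\alpha^\varepsilon(\alpha T+\mathbb EK)+1\big).\tag{18}$$
Setting $\alpha=k/T$ gives the upper bound.

**Proof of the lower bound in Theorem 3.** Fix $\varepsilon$ as in Lemma 8, and run Algorithm 1 with
$$\alpha=\alpha_0:=\frac kT\Big(1-(k/T)^{\varepsilon/2}\Big).$$
Let $\mu_0$ be its strategy from Proposition 1. Then $\mathbb EK\le\mathbb E\sum_{t\le T}d_t=O(k)$. Since $k\ge1$, Lemma 8 improves this to
$$\mathbb EK\le\alpha_0T+O(\alpha_0^\varepsilon k)\le k.$$

Under $\mu_0$, the vectors $w^t$ and $\dot w^t$ are the posteriors of $i_t$ before and after $y_t$ is seen. The expected regret on trial $t$ is therefore
$$\mathbb E\ln\frac{r_{i_t}}{w_{i_t}^t}-\mathbb E\ln\frac{r_{i_t}}{\dot w_{i_t}^t}=\mathbb E\big[\Phi(w^t)-\Phi(\dot w^t)\big].$$
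Summing over $t$ and using Lemma 8,
$$I(\mu_0)=\mathbb E\sum_{t\le T}\big[\Phi(w^{t+1})-\Phi(\dot w^t)\big]+O(1)=\alpha_0T\ln\frac{e\rho}{\alpha_0}+O(\alpha_0^\varepsilon k+1).$$
By (5), every predictor has expected regret at least $I(\mu_0)$ against $\mu_0$. This proves (9), with $\varepsilon/3$ in place of $\varepsilon$. ∎

**Proof of Corollary 4.** The matrix of a pool is the corresponding principal submatrix of $A$. For the lower bound, apply Theorem 3 to a pool attaining $\rho_m$. For the upper bound, run Algorithm 1 on every pool and use the uniform mixture of the resulting laws. This adds at most $\ln\binom nm$ to the regret. ∎

## D Proof of Theorem 5

We keep the notation of Appendix C, with $\alpha=\alpha_0$. Terms $o(1)$ tend to zero uniformly as $\alpha\to0$. Let
$$\operatorname{Hel}^2(Q,Q')=\sum_y\big(\sqrt{Q(y)}-\sqrt{Q'(y)}\big)^2.$$
This is at most $D(Q,Q')$ and at most $\|Q-Q'\|_1$, and its square root is a metric.

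Consider a block of $5N$ trials, and suppose that expert $i$ leads after the preceding trial. Let $Q^\circ$ be the law that Algorithm 1 assigns to the block, given the past. For $j\ne i$ and a string $u$, write $Z(u)=\ln(P_j(u)/P_i(u))$.

**Claim 9.** *Fix $j\ne i$ and a constant $c_0>0$. Suppose that the block is a concatenation $uv$, where*

- *$|u|>2N$, $u$ is $i$-typical, and every nonempty suffix of $u$ has $Z<0$;*
- *$|v|>N$, $v$ is $j$-typical, and every prefix of $v$ of length $s$ has $Z\ge c_0s$.*

*Then $Q^\circ(uv)=(1+o(1))\,b_{ij}P_i(u)P_j(v)$.*

*Proof.* Suppose that an expert $l$ satisfies $w_l^{t+1}=\lambda_t\dot w_l^t$ for $t_0\le t<t_1$ within the block, that is, its floor does not bind. Then (1) gives
$$\prod_{t=t_0}^{t_1}q_t(y_t)=P_l(y_{t_0:t_1})\,\frac{w_l^{t_0}}{\dot w_l^{t_1}}\prod_{t=t_0}^{t_1-1}\lambda_t.\tag{19}$$
The last product is $1-O(\alpha N)=1-o(1)$.

At the start of $u$ we have $U^{t_0}=O(\delta)$. By Lemma 7(a), $w_i^t=\Omega(1)$ throughout $u$, so the floor of $i$ does not bind. Expert $i$ leads at the end of $u$ by Lemma 7(b). Hence (19) gives $u$ probability $(1+o(1))P_i(u)$.

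By Lemma 7(c) and the condition on suffixes, the weight of $j$ at the start of $v$ lies between $b_{ij}$ and $(1+O(\delta))b_{ij}$. At that time every expert other than $i$ has weight $O(\alpha/\delta)$.

Unroll (12) along $v$, with $j$ as the reference expert. The floor terms are $O(1)$, and typicality lets any ratio grow by a factor of at most $1/\delta$. The initial ratio is at most $1/b_{ij}$ for expert $i$, and is $O(1/\delta)$ for the remaining experts. So after $s\ge1$ outcomes of $v$,
$$\frac1{\dot w_j}\le\frac{e^{-c_0s}}{b_{ij}}+O(\delta^{-2})=\frac{e^{-c_0s}+o(1)}{b_{ij}}.$$

Choose a constant $s_0$ with $b_{ij}e^{c_0s_0}\ge3\bar b$. For $s\ge s_0$, the display gives $\lambda_t\dot w_j^t>\bar b$. For $s<s_0$, the weight outside $i$ is still $O(\alpha/\delta)$, so $i$ leads and the floor of $j$ is $b_{ij}$. In that case the display gives $\lambda_t\dot w_j^t>b_{ij}$.

Thus the floor of $j$ never binds along $v$. Expert $j$ leads at the end of $v$ by Lemma 7(b). So (19) gives $v$ conditional probability $(1+o(1))b_{ij}P_j(v)$. ∎

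**Lemma 10.** *Every mixture $Q$ of product laws $P_{l_1}\otimes\dots\otimes P_{l_{5N}}$ satisfies $\operatorname{Hel}^2(Q,Q^\circ)=\Omega(\alpha N)$.*

*Proof.* The experts are distinct, so there are outcomes $x,x'$ for which the ratio $\gamma_l=P_l(x')/P_l(x)$ is not maximized at $l=i$. Let $j$ maximize it. Choose outcomes $y_+,y_-$ with $Z(y_+)>0>Z(y_-)$, and an integer $\ell$ with $\ell\,|Z(y_\pm)|>B$. Define four *cores*
$$\sigma_{\pm,z}=y_\pm^\ell\,z\,y_\pm^\ell,\qquad z\in\{x,x'\}.$$
Every nonempty prefix of a $+$ core has $Z>0$, and every nonempty suffix of a $-$ core has $Z<0$. Choose $0<c_0<D(P_j,P_i)$ so small that every prefix of length $s$ of a $+$ core has $Z\ge c_0s$.

Call a pair of strings $(u,v)$ *good* if

- $2N<|u|\le3N$ and $|u|+2\ell+1+|v|=5N$;
- every nonempty suffix of $u$ has $Z<0$, and every prefix of $v$ of length $s$ has $Z\ge c_0s$;
- for both values of $z$, the string $u\sigma_{-,z}$ is $i$-typical and $\sigma_{+,z}v$ is $j$-typical.

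Fix admissible lengths, and draw $u$ from $P_i$ and $v$ from $P_j$, independently. The second condition has probability $\Omega(1)$, by the fact on random walks with positive drift. The third fails with probability $O(N\sqrt\delta)=o(1)$, since attaching a core changes the relevant thresholds by a constant factor. Put $W(u,v)=b_{ij}P_i(u)P_j(v)$. Summing over the $N$ possible lengths of $u$,
$$\sum_{(u,v)\text{ good}}W(u,v)=\Omega(\alpha N).\tag{20}$$

Fix a good pair and write $W=W(u,v)$. Apply Claim 9, splitting the block before a $+$ core and after a $-$ core. This gives
$$Q^\circ(u\sigma_{+,z}v)=(1+o(1))\,W P_j(\sigma_{+,z}),\qquad Q^\circ(u\sigma_{-,z}v)=(1+o(1))\,W P_i(\sigma_{-,z}).\tag{21}$$

Consider the linear functionals
$$F_\pm(Q)=\gamma_j\,Q(u\sigma_{\pm,x}v)-Q(u\sigma_{\pm,x'}v).$$
If $Q$ is a product law using expert $l$ at the centre of the core, then
$$F_\pm(Q)=(\gamma_j-\gamma_l)\,Q(u\sigma_{\pm,x}v)\ge0.$$
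The strings $u\sigma_{+,x}v$ and $u\sigma_{-,x}v$ differ in $2\ell$ positions. Hence, with $C=(\min_{l,y}P_l(y))^{-2\ell}$,
$$F_-(Q)\le C\,F_+(Q).\tag{22}$$
By linearity, (22) holds for every mixture.

On the other hand, (21) gives $F_+(Q^\circ)=o(W)$, and it gives $F_-(Q^\circ)=\Omega(W)$ because $\gamma_j>\gamma_i$. So $|Q-Q^\circ|=\Omega(W)$ on at least one of the four strings. Since $Q^\circ=O(W)$ on that string, it contributes $\Omega(W)$ to $\operatorname{Hel}^2(Q,Q^\circ)$.

Finally, along each of the four strings the running sum of $Z$ has a unique minimum, at position $|u|$ or $|u|+2\ell+1$. A string therefore arises from at most two good pairs. Summing over good pairs and using (20) proves the lemma. ∎

**Proof of Theorem 5.** Let $Q_0=Q_{\mu_0}$ be the law of Algorithm 1. Divide the trials into $\lfloor T/(5N)\rfloor$ blocks and a remainder. Call a block *ready* if some expert leads after the preceding trial.

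By Lemma 7(b), a block is ready if the previous block has no switch and is typical for its active expert. Under any strategy with $\mathbb EK\le k$, the expected number of blocks that are not ready is thus at most $1+k+O(T\sqrt\delta)=o(T/N)$. So $\Omega(T/N)$ blocks are ready in expectation.

*Priors over expert sequences.* Let $Q$ be the Bayes predictor of such a prior. Its conditional law on a block, given any past, is a mixture of product laws. The chain rule for relative entropy and Lemma 10 give
$$D(Q_0,Q)=\Omega(T/N)\cdot\Omega(\alpha N)=\Omega(k).$$
By Appendix C, $I(\mu_0)\ge V(T,k)-O(k(k/T)^\varepsilon+1)$. Equation (5) now proves statement 1, with the strategy $\mu_0$.

*Share-$\theta$.* Given the past, Share-$\theta$ predicts a block according to the following strategy. It draws the first expert from the current weights, and after each trial $t$ it redraws the expert from $v^t$ with probability $\alpha'$.

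Freezing $v^t$ at its value at the start of the block makes this strategy oblivious. By (2), freezing changes each transition law by at most $5N\alpha'\theta$ in total variation. By coupling, the block law of Share-$\theta$ is therefore within total variation $25N^2\alpha'\theta=o(\alpha N)$ of a mixture of product laws. The triangle inequality for $\operatorname{Hel}$ extends Lemma 10 to this block law. The preceding argument then proves statement 2.

*Oblivious Nature.* Let $\mu$ be oblivious with $\mathbb E_\mu K\le k$. Since $\operatorname{Hel}$ is symmetric, the chain rule under $\mu$ gives $D(Q_\mu,Q_0)=\Omega(k)$. By (5), (9) and (18),
$$I(\mu)=\mathbb E_\mu\mathcal R(Q_0)-D(Q_\mu,Q_0)\le V(T,k)+O\big(k(k/T)^\varepsilon+1\big)-\Omega(k).$$
The saddle point argument of Appendix B applies to the compact convex set of oblivious strategies with $\mathbb EK\le k$. The value of the oblivious game is therefore the maximum of $I(\mu)$ over this set. This is at most $V(T,k)-ck$ once $k$ and $T/k$ are sufficiently large. ∎
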